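# HOW MANY CONTROLS DOES KERNEL OPTIMAL MATCHING KEEP?

Claude

*Autonomous unpublished manuscript*

Kernel optimal matching (KOM) chooses probability weights on the control units to minimize a squared kernel imbalance plus $\lambda$ times the sum of squared weights. We determine what happens at $\lambda=0$ for the Gaussian and exponential kernels. If the covariate density is bounded above and below on a convex polytope, then KOM keeps order $\sqrt n$ controls and converges at exactly the rate $n^{-1/4}$. This holds in every dimension, under strict overlap and a correct outcome model. We find the exact order of the matched sample on every convex body, and show that polytopes give the smallest order and smooth bodies the largest. With normal covariates, the Gaussian kernel keeps only polylogarithmically many controls. We also find how much penalty prevents this collapse. On a polytope in $\mathbb R^d$, KOM with bounded $\lambda$ is efficient if $\log(1/\lambda)\ll n^{1/(2d)}\log n$, and it converges at rate $n^{-1/4}$ if $\log(1/\lambda)\gg n^{1/(2d)}\log n$.

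**1. Introduction.** Kallus [1] places matching methods on frontiers of balance and variance indexed by an exchange rate $\lambda$. Many familiar methods turn out to sit at $\lambda=0$, where balance alone is optimized. Nearest-neighbor matching, for instance, minimizes the Lipschitz imbalance over all probability weights. Its neglect of variance costs only a constant factor, since its variance is still of order $1/n$ [2]. Replacing the Lipschitz norm by a reproducing kernel Hilbert space (RKHS) norm gives KOM, which is shown in [1, Thm. 13] to be $\sqrt n$-consistent when $\lambda$ is bounded away from zero and infinity. This leaves out the kernel counterpart of nearest-neighbor matching. How many controls does it keep, and how accurate is it?

Existing theory controls the weights by other means. Hirshberg, Maleki and Zubizarreta [3] prove efficiency for signed kernel weights with a fixed penalty. Kernel mean matching [4] has no penalty but caps each weight at a multiple of $1/n$, and its $\sqrt n$ rate [5] relies on the cap. Huling and Mak [6] use unpenalized probability weights with the energy kernel, and obtain the $\sqrt n$ rate by assuming a bound on the fitted weights. To our knowledge, the effective sample size and rate of unpenalized KOM have not been determined.

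In this paper we determine both for the Gaussian and exponential kernels, with upper and lower bounds that agree up to constants. The answer is governed by the boundary of the covariate space. There is a scale $h_n$, which is the optimal caliper in a metric that magnifies the boundary, such that probability weights can balance polynomials up to a degree of order $1/h_n$ and no further. At $\lambda=0$, KOM pursues the moments it cannot balance and discards all but order $h_n^{-d}$ controls. Since $h_n^{-d}$ is always polynomially smaller than $n$, the estimator is never $\sqrt n$-consistent, and augmenting it with the true regression function does not help. The same scale determines the penalty at which efficiency returns.

Our arguments draw on two other literatures. Polyanskiy and Wu [7] explained the sparsity of the univariate nonparametric maximum likelihood estimator by counting zeros of an analytic dual function; see [8, 9] for multivariate results. We borrow that idea, and combine it with a bound on the number of random points that can lie near an algebraic hypersurface. In numerical integration, positive quadrature rules are obtained from sampling inequalities by duality [10], and [11] gives a general sufficient condition for random nodes with logarithmic oversampling. In the other direction, Kuperberg [12] uses polynomials that are positive on a small island to show that positive rules must fill a polytope in a boundary-adapted metric. We need both directions with no logarithmic gap and with a target that is itself an empirical measure. The polynomial inequalities of Dai and Prymak [13] allow us to obtain them on an arbitrary convex body.

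**2. The Scale of Matching.** In this section we state the problem and define the deterministic sequence in terms of which it is solved.

2.1. *Setting.* We follow the notation of [1]. The units $(X_i,T_i,Y_i(0),Y_i(1))$, $i\le n$, are iid, with $X_i\in\mathbb R^d$ and $d$ fixed. We observe $X_i$, $T_i\in\{0,1\}$ and $Y_i=Y_i(T_i)$. Group $\mathcal T_t=\{i:T_i=t\}$ has size $n_t$, covariate law $P_t$ and empirical covariate law $\hat P_t$. Let $\mu$ be the law of $X$, and put
$$r=dP_1/dP_0,\qquad f_0(x)=\mathbb E[Y(0)\mid X=x],\qquad \epsilon_i=Y_i(0)-f_0(X_i).$$
The estimand is $\mathrm{SATT}=n_1^{-1}\sum_{i\in\mathcal T_1}(Y_i(1)-Y_i(0))$. Weights $W$ on the controls give the estimator $\hat\tau_W=n_1^{-1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}W_iY_i$, whose error is
$$\hat\tau_W-\mathrm{SATT}=B(W;f_0)+\Xi(W),\tag{2.1}$$
$$B(W;f)=\hat P_1f-\sum_{i\in\mathcal T_0}W_if(X_i),\qquad \Xi(W)=\frac1{n_1}\sum_{i\in\mathcal T_1}\epsilon_i-\sum_{i\in\mathcal T_0}W_i\epsilon_i .$$
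The augmented estimator $\hat\tau_{W,\hat f_0}$ applies the same weights to the residuals $Y_i-\hat f_0(X_i)$.

The kernel $\mathcal K$ is either the Gaussian kernel $e^{-|x-y|^2/2}$ or the exponential kernel $e^{x\cdot y}$. Any fixed invertible rescaling is covered by a change of coordinates. Let $(\mathcal F,\|\cdot\|)$ be the RKHS and $\mathfrak B(W)=\sup_{\|f\|\le1}B(W;f)$. The KOM weights are
$$W^\lambda=\operatorname*{argmin}_{W\ge0,\ \sum_iW_i=1}\ \mathfrak B^2(W)+\lambda\|W\|_2^2 .$$
We measure the matched sample by the number $\|W\|_0$ of nonzero weights and by the effective sample size $\mathrm{ESS}(W)=\|W\|_2^{-2}$. These satisfy
$$\|W\|_\infty^{-1}\le \mathrm{ESS}(W)\le\|W\|_0 .\tag{2.2}$$

The letters $c,C$ denote positive constants that may depend on the kernel and the data distribution. We write $Z_n\lesssim_pZ_n'$ if $Z_n/Z_n'=O_p(1)$, and $Z_n\asymp_pZ_n'$ if the reverse also holds.

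ASSUMPTION 1. *Almost surely, $c\le\mathbb P(T=1\mid X)\le1-c$, and*
$$\mathbb E[\epsilon\mid X,T]=0,\qquad \mathbb E[\epsilon^2\mid X,T]\ge c,\qquad \mathbb E[|\epsilon|^3\mid X,T]\le C .$$

2.2. *A Metric for the Covariate Space.* Let $\mathcal X\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. For a unit vector $\xi$, let $L_\xi(x)=\xi\cdot x-\min_{y\in\mathcal X}\xi\cdot y$. The Dubiner metric [14, 13] is
$$\rho(x,y)=\max_{|\xi|=1}\Big|\sqrt{L_\xi(x)}-\sqrt{L_\xi(y)}\Big| .$$
It satisfies $c|x-y|\le\rho(x,y)\le|x-y|^{1/2}$. Write $N(x,h)=\{y\in\mathcal X:\rho(x,y)<h\}$ and $v(x,h)=\mu(N(x,h))$.

ASSUMPTION 2. *The law $\mu$ has a bounded density supported on a convex body $\mathcal X$. For some $\alpha>0$, $v(x,2h)\le2^\alpha v(x,h)$ for all $x\in\mathcal X$ and $h>0$.*

Lebesgue measure on any convex body has this doubling property [13, Thm. 2.3]. Hence Asn. 2 holds whenever the density is bounded above and below on $\mathcal X$.

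DEFINITION 1. Call $\Lambda\subset\mathcal X$ *$h$-separated* if its distinct points are at $\rho$-distance at least $h$. Let
$$S_n(h)=\sup_{\Lambda\ h\text{-separated}}\ \sum_{x\in\Lambda}e^{-nv(x,h)},\qquad h_n=\inf\{h>0:S_n(h)\le\tfrac12\},$$
and put $m_n=h_n^{-d}$ and $\ell_n=h_n^{-1}\log n$.

Informally, $h_n$ is the radius at which empty neighborhoods disappear from a sample of size $n$. We say that $\mathcal X$ has a *corner* if $\xi\cdot(y-x_0)\ge c|y-x_0|$ for some $x_0\in\mathcal X$, some unit $\xi$, and all $y\in\mathcal X$. Every polytope has one, including every interval. We call $\mathcal X$ *smooth* if it is a union of Euclidean balls of a common radius, as is any convex body with $C^2$ boundary.

THEOREM 1. *Under Asn. 2, the following hold for large $n$.*

(a) *If $d\ge2$, then $m_n\le C(n/\log n)^{d/(d+1)}$. If $\mathcal X$ has a corner, then $m_n\le C\sqrt n$.*

(b) *If the density is bounded below on $\mathcal X$, then $m_n\ge c\sqrt n$. If $\mathcal X$ is also smooth, then $m_n\ge c(n/\log n)^{d/(d+1)}$.*

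(c) *Independent $\mathrm{Beta}(a,a)$ coordinates with $a\ge1$ satisfy Asn. 2, and for them $m_n\asymp n^{1/(2a)}$.*

**3. Matching for Balance Alone.** In this section we describe KOM when the penalty is zero or too small to matter. We use the convention $\log(1/0)=\infty$.

3.1. *The Size of the Matched Sample.* Our main result is that all three quantities in eq. (2.2) have the order $m_n$.

THEOREM 2. *Suppose Asns. 1 and 2 hold and $\log(1/\lambda_n)/\ell_n\to\infty$. Then $W=W^{\lambda_n}$ satisfies*
$$\|W\|_0\ \asymp_p\ \mathrm{ESS}(W)\ \asymp_p\ \|W\|_\infty^{-1}\ \asymp_p\ m_n .$$

Thus almost every control receives a weight of exactly zero. Among those that remain, the largest weight is of the same order as the average.

3.2. *The Rate of Convergence.* The size of the matched sample determines the estimation error.

THEOREM 3. *Under the conditions of Thm. 2:*

(a) *$V^2=\mathrm{Var}(\Xi(W)\mid X_{1:n},T_{1:n})\asymp_p1/m_n$, and $\Xi(W)/V\to\mathcal N(0,1)$ in distribution.*

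(b) *For every $f_0$, $|\hat\tau_W-\mathrm{SATT}|\gtrsim_pm_n^{-1/2}$. The same holds for $\hat\tau_{W,\hat f_0}$ with any $\hat f_0$ independent of the sample, including $\hat f_0=f_0$.*

(c) *If $f_0$ extends to a function in $C^{\lceil d/2\rceil}(\mathbb R^d)$, in particular if $f_0\in\mathcal F$, then*
$$|\hat\tau_W-\mathrm{SATT}|\asymp_pm_n^{-1/2}.$$

Table 1 combines Thms. 1–3. Its first two rows assume a density bounded above and below.

TABLE 1

| Covariates | Controls kept, $m_n$ | Error | $\ell_n$ |
|---|---|---|---|
| Convex polytope | $n^{1/2}$ | $n^{-1/4}$ | $n^{1/(2d)}\log n$ |
| Smooth body, $d\ge2$ | $(n/\log n)^{d/(d+1)}$ | $(n/\log n)^{-d/(2d+2)}$ | $(n/\log n)^{1/(d+1)}\log n$ |
| Independent $\mathrm{Beta}(a,a)$ | $n^{1/(2a)}$ | $n^{-1/(4a)}$ | $n^{1/(2ad)}\log n$ |

EXAMPLE 1. The running example of [1] has $X$ uniform on $[-1,1]^2$, a propensity score between $0.23$ and $0.95$, a quadratic $f_0$, and normal noise. At the $\lambda=0$ end of the Lipschitz frontier is nearest-neighbor matching, whose error in two dimensions is $O_p(n^{-1/2})$ [2]. At the $\lambda=0$ end of the Gaussian and exponential frontiers, the error is of exact order $n^{-1/4}$.

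3.3. *Normal Covariates.* The last row of Table 1 shows that thinner tails leave fewer controls. For normal covariates, no polynomial rate survives.

THEOREM 4. *Suppose Asn. 1 holds, $X$ is nondegenerate normal, and $\mathcal K$ is Gaussian. Then*
$$(\log n)^{d/2}\ \lesssim_p\ \mathrm{ESS}(W^0)\ \le\ \|W^0\|_0\ \lesssim_p\ (\log n)^{3d}.$$
*The mean squared error of $\hat\tau_{W^0}$ given $X_{1:n},T_{1:n}$ is $\gtrsim_p(\log n)^{-3d}$ for every $f_0$, and is $\lesssim_p(\log n)^{-d/2}$ if $f_0\in\mathcal F$.*

**4. How Much Penalty Is Enough.** In this section we show that the condition on $\lambda_n$ in Thm. 2 has the right order.

4.1. *Efficiency.* On the other side of the threshold, KOM recovers the true propensity odds.

THEOREM 5. *Suppose Asns. 1 and 2 hold, $\lambda_n=O(1)$, and $\log(1/\lambda_n)/\ell_n\to0$. Then $W=W^{\lambda_n}$ satisfies*
$$\frac1{n_0}\sum_{i\in\mathcal T_0}\big(n_0W_i-r(X_i)\big)^2=o_p(1),\qquad \mathfrak B^2(W)=o_p(\lambda_n/n).$$
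*If $f_0\in\mathcal F$ up to an additive constant, then*
$$\hat\tau_W-\mathrm{SATT}=\frac1{n_1}\sum_{i\in\mathcal T_1}\epsilon_i-\frac1{n_0}\sum_{i\in\mathcal T_0}r(X_i)\epsilon_i+o_p(n^{-1/2}).$$

This is the expansion of the doubly robust estimator that knows both $f_0$ and $r$, and we use the word *efficient* in that sense. For a fixed penalty and signed weights, such expansions are due to [3]. What is new is the range of $\lambda_n$, together with the failure just beyond it.

4.2. *Implications for Practice.* Under Asn. 2, any penalty $\lambda_n=n^{-b}$ with $b\ge0$ is efficient for a well-specified model. The first-order behavior of KOM is therefore insensitive to the size of the penalty over a very wide range, but that range excludes zero. An analyst who lowers $\lambda$ in pursuit of balance should monitor the effective sample size. By Thm. 3(b), augmenting afterwards with an outcome model will not restore the lost precision.

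**5. Connections to Other Matching Methods.** In this section we give two observable versions of $h_n$. The first is the smallest caliper that permits matching with replacement in the metric $\rho$,
$$H_n=\max_{j\in\mathcal T_1}\min_{i\in\mathcal T_0}\rho(X_i,X_j),$$
which is the objective value of optimal-caliper matching [1, Sec. 5.2]. For the second, let $\Pi_k$ be the polynomials of total degree at most $k$. Let $k_n^*$ be the largest $k$ for which some probability weights satisfy $B(W;p)=0$ for all $p\in\Pi_k$.

THEOREM 6. *Under Asns. 1 and 2, $H_n\asymp_ph_n$ and $k_n^*\asymp_p1/h_n$. Consequently,*
$$\|W^0\|_0\ \asymp_p\ H_n^{-d}\ \asymp_p\ \dim\Pi_{k_n^*}.$$

The theorem also gives a feasibility threshold for methods that balance a growing polynomial basis exactly with nonnegative weights [15, 16]. In the first row of Table 1, the number of moments that can be so balanced is of order $\sqrt n$, whatever the dimension.

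**6. Conclusion.** For the Gaussian and exponential kernels, restricting KOM to probability weights does not by itself keep its variance of order $1/n$. Without a penalty, KOM keeps about as many controls as there are polynomial moments that it can balance. That number is set by the most sparsely sampled part of the covariate space, and an extremely small penalty restores efficiency. We have not described the transition within the window $\log(1/\lambda_n)\asymp\ell_n$, and the exponents of $\log n$ in Thm. 4 do not match.

## APPENDIX A: PROOFS

Unless stated otherwise, we condition on $T_{1:n}$ and assume $n_0,n_1\ge cn$, which holds with probability tending to one. Statements involving $n$ are meant for all sufficiently large $n$. For a function $p$ on $\mathcal X$, we write $\|p\|_\infty=\sup_{\mathcal X}|p|$ and $\|p\|_1=\int|p|\,d\mu$. Since $S_n$ is nonincreasing, $S_n(2h_n)\le\frac12<S_n(h_n/2)$.

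PROOF OF THM. 1. (a) Let $x$ be a boundary point with an inner normal $\xi$. Then $N(x,h)$ lies in the slab $\{0\le L_\xi<h^2\}$ and in a Euclidean ball of radius $Ch$, so $v(x,h)\le Ch^{d+1}$. For $d\ge2$ the boundary is connected, and so for small $h$ it contains $c/h$ points that are $h$-separated. Therefore $S_n(h)\ge ch^{-1}\exp(-Cnh^{d+1})$. This diverges if $h^{d+1}$ is a sufficiently small multiple of $(\log n)/n$.

At a corner $x_0$, we have $\rho(x_0,y)\ge c|y-x_0|^{1/2}$. Hence $S_n(h)\ge\exp(-Cnh^{2d})$ and $h_n\ge cn^{-1/(2d)}$.

(b) Let $\mathcal X$ have diameter $\Delta$ and contain the Euclidean ball of radius $r_0$ about $o$. For small $h$, put $\tau=h^2/(64\Delta)$ and $x'=(1-\tau)x+\tau o$. The Euclidean ball $E_x$ of radius $\tau r_0$ about $x'$ lies in $\mathcal X$ and within $\rho$-distance $h/8$ of $x$. Define
$$s(x)=\max\{|u|:x'\pm u\in\mathcal X\}\ \ge\ \tau r_0 .$$
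We show that points with large $s(x)$ have large neighborhoods, and that few separated points have small $s(x)$.

A maximizing $u$ satisfies $|\xi\cdot u|\le\min\{L_\xi(x'),s(x)\}$ for every unit $\xi$. So, for $0\le t\le1$,
$$\rho(x',x'+tu)\le\max_\xi\frac{t|\xi\cdot u|}{\sqrt{L_\xi(x')}}\le t\sqrt{s(x)} .$$
Take $t=\min\{1,h/(2\sqrt{s(x)})\}$, so that $|tu|\ge ch\sqrt{s(x)}$. The set $N(x,h)$ is convex, being an intersection of $\mathcal X$ with slabs, and it contains $E_x$ and $x'+tu$. Hence
$$v(x,h)\ge ch^{2d}\sqrt{s(x)/h^2}.$$

Now let $\Lambda$ be $h$-separated, and consider those $x\in\Lambda$ with $s(x)\le s$. The polar body
$$\{w:w\cdot(y-x')\le1\ \text{for all }y\in\mathcal X\}$$
lies in the ball of radius $1/(\tau r_0)$ about the origin and has width at least $1/s$ in every direction. By John's theorem it contains a ball of radius $\gamma=1/(2ds)$ about some point $w_x$. This means that
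$$w_x\cdot(y-x')+\gamma|y-x'|\le1\qquad(y\in\mathcal X).$$
For two such points $x,z$, evaluate each inequality at the other's shifted point and add. This gives $(2\gamma-|w_x-w_z|)\,|x'-z'|\le2$.

Partition the ball of radius $1/(\tau r_0)$ into at most $C(s/h^2)^d$ pieces of diameter at most $\gamma$. Points whose $w_x$ fall in the same piece satisfy $|x'-z'|\le Cs$. Their balls $E_x$ are disjoint, so there are at most $C(s/h^2)^d$ of them. In total, at most $C(s/h^2)^{2d}$ points of $\Lambda$ have $s(x)\le s$. Summing over the classes $4^j\le s(x)/(\tau r_0)<4^{j+1}$ yields
$$S_n(h)\le C\sum_{j\ge0}16^{dj}\exp(-c\,2^jnh^{2d}).$$
This is at most $1/2$ when $nh^{2d}$ is a large constant, which proves $m_n\ge c\sqrt n$.

Suppose next that $\mathcal X$ is smooth, and consider one of its balls, normalized to be the unit ball. Lift it to a hemisphere by $\hat x=(x,\sqrt{1-|x|^2})$. On this ball, $L_\xi(x)$ exceeds $1+\xi\cdot x=|\hat x+(\xi,0)|^2/2$ by a nonnegative constant. Hence $\rho(x,y)\le C|\hat x-\hat y|$. The part of the hemisphere within $ch$ of $\hat x$ contains a set of area at least $ch^d$ at height at least $ch$. Projecting this set gives $v(x,h)\ge ch^{d+1}$. An $h$-separated set therefore has at most $Ch^{-d-1}$ points, and $S_n(h)\le Ch^{-d-1}\exp(-cnh^{d+1})$. The claim follows.

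(c) Write $x_l=\sin^2\theta_l$ with $0\le\theta_l\le\pi/2$. Then $\sqrt{L_\xi(x)}$ is the Euclidean norm of a vector with entries $|\xi_l|^{1/2}\sin\theta_l$ or $|\xi_l|^{1/2}\cos\theta_l$, according to the sign of $\xi_l$. So $\rho$ is at most the Euclidean distance in $\theta$. Taking $\xi$ along the coordinate axes shows that it is at least a constant multiple of that distance.

The density of $\theta_l$ is comparable to $u_l^{2a-1}$, where $u_l=\min\{\theta_l,\pi/2-\theta_l\}$. Thus $v(x,h)\asymp\prod_lh(h+u_l)^{2a-1}$ for $h\le1$. This gives doubling, and also
$$e^{-Cnh^{2ad}}\le S_n(h)\le C\sum_{j_1,\dots,j_d\ge1}\exp\big(-cnh^{2ad}j_1\cdots j_d\big).$$
Hence $h_n\asymp n^{-1/(2ad)}$. $\square$

The remaining proofs use three groups of facts.

*Polynomials.* By [13, Thms. 2.1 and 2.2], for every $k\ge1$,
$$|p(x)-p(y)|\le Ck\rho(x,y)\|p\|_\infty\qquad(p\in\Pi_k,\ x,y\in\mathcal X),\tag{A.1}$$
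and for every $x\in\mathcal X$ there is $q_{x,k}\in\Pi_k$ with
$$q_{x,k}(x)=1,\qquad 0\le q_{x,k}(y)\le C\exp\big(-c\sqrt{k\rho(x,y)}\big)\quad(y\in\mathcal X).\tag{A.2}$$
The results of [13] are stated for a normalized body. They hold for any body because an invertible affine map changes $\rho$ by bounded factors. The conditions in (A.2) are closed, so $q_{x,k}$ can be chosen measurably in $x$.

*Doubling.* Asn. 2 gives $ch^\alpha\le v(x,h)\le Ch^d$ for $h\le1$. Summation over dyadic shells gives
$$\int(1+k\rho(x,y))^{-\alpha-1}d\mu(y)\le Cv(x,1/k),\qquad \|q_{x,k}\|_1\le Cv(x,1/k).\tag{A.3}$$
For small $h$, choose $z$ with $\rho(x,z)=2h$. Then $N(z,h)\subset N(x,3h)\setminus N(x,h)$ and $v(z,h)\ge cv(x,h)$, so $v(x,3h)\ge(1+c)v(x,h)$. By iteration,
$$\lim_{A\to\infty}\ \sup_{x\in\mathcal X,\ h\le c}\ \frac{v(x,h/A)}{v(x,h)}=0.\tag{A.4}$$
Finally, $S_n(h)\le Ch^{-\alpha}\exp(-cnh^\alpha)$ for $h\le 1$. Together with Thm. 1(a), this gives
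$$cn^{-1/2}\le h_n\le n^{-c}.\tag{A.5}$$

*The kernel.* Write $\mathcal K(x,y)=\varphi(x)\varphi(y)e^{x\cdot y}$, where $\varphi(x)=e^{-|x|^2/2}$ or $\varphi=1$. Then $\mathcal F$ consists of the functions $f=\varphi\sum_\nu b_\nu x^\nu$ with $\|f\|^2=\sum_\nu\nu!\,b_\nu^2<\infty$ [17]. For $p=\sum_\nu b_\nu x^\nu\in\Pi_k$, it follows that
$$\|\varphi p\|\le k^{k/2}\sum_\nu|b_\nu|\le(Ck)^{k/2}\|p\|_\infty .\tag{A.6}$$
The last step expands $p$ in the Chebyshev polynomials of a cube inside $\mathcal X$.

By Cauchy–Schwarz, each $f\in\mathcal F$ extends to an entire function with $|f(z)|\le\|f\|e^{|z|^2}$ on $\mathbb C^d$. Suppose $G$ is entire with $|G(z)|\le Me^{|z|^2}$, and let $G_K$ be its Taylor polynomial of degree $K$. For $D\ge1$ and $K\ge(eD)^4$, Cauchy's estimate at radius $\sqrt K$ gives
$$\sup_{|x|\le D}|G-G_K|\le Me^K\sum_{j>K}(D/\sqrt K)^j\le MK^{-K/4}.\tag{A.7}$$

The first lemma is a maximal-function argument of a standard kind; compare [18].

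LEMMA 7. *For $p\in\Pi_k$, let $p^*(x)=\max_{y\in\mathcal X}|p(y)|(1+k\rho(x,y))^{-\alpha-1}$. Then $|p(y)-p(x)|\le Ck\rho(x,y)p^*(x)$ whenever $k\rho(x,y)\le1$. Moreover, $\|p^*\|_1\le C\|p\|_1$.*

PROOF. Let $q=q_{x,k}$. By (A.2), $\|q\|_\infty\le C$ and $\|pq\|_\infty\le Cp^*(x)$. Write
$$p(y)-p(x)=p(y)\big(q(x)-q(y)\big)+\big((pq)(y)-(pq)(x)\big).$$
Applying (A.1) to $q$ and $pq$, and using $|p(y)|\le2^{\alpha+1}p^*(x)$, proves the first claim.

Let $y$ attain the maximum in $p^*(x)$. Since $1+k\rho(x,z)\le(1+k\rho(x,y))(1+k\rho(y,z))$, we have $p^*(y)=|p(y)|$. By the first claim, $|p|\ge|p(y)|/2$ on $N(y,c/k)$. Averaging over that set and using doubling,
$$p^*(x)\le C\int\frac{|p(z)|}{v(z,1/k)}(1+k\rho(x,z))^{-\alpha-1}d\mu(z).$$
Integrate in $x$ and apply (A.3). $\square$

The next lemma corrects coarsened exact matching so that it balances polynomials exactly.

LEMMA 8. *For every $\varepsilon>0$ and every sufficiently small $\delta>0$, there is $\kappa>0$ such that the following hold with probability at least $1-\varepsilon$, where $K=\lfloor\kappa/h_n\rfloor$.*

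(a) *$H_n\le h_n/\kappa$.*

(b) *$\hat P_1|p|\le C\|p\|_1$ for all $p\in\Pi_K$.*

(c) *Some probability weights $\tilde W$ balance $\Pi_K$ exactly and satisfy*
$$n_0\|\tilde W\|_2^2\le(1+C\delta)\textstyle\int r^2dP_0,\qquad \mathfrak B(\tilde W)\le2K^{-K/4}.$$

PROOF. Let $h=Ah_n$ with $A\ge4$, and let $\Lambda$ be a maximal $h$-separated set. Its Voronoi cells $Q_z$, with ties broken by a fixed order, partition $\mathcal X$ and satisfy $N(z,h/2)\subset Q_z\subset N(z,h)$. By (A.4), for any $M$ we can choose $A$ so that $\mu(Q_z)\ge Mv(z,2h_n)$ for all $z\in\Lambda$. By Chernoff's bound, the event
$$|\hat P_t(Q_z)/P_t(Q_z)-1|\le\delta\qquad(z\in\Lambda,\ t=0,1)$$
fails with probability at most
$$4\sum_{z\in\Lambda}e^{-c\delta^2Mnv(z,2h_n)}\le4S_n(2h_n)^{c\delta^2M}\le4\cdot2^{-c\delta^2M},$$
provided $c\delta^2M\ge1$. Choose $M$ to make this at most $\varepsilon$, and work on the event.

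Set $\kappa=\delta/A$, so that $Kh\le\delta\le1/2$. Every cell contains a control, which gives (a). For $p\in\Pi_K$, let $\omega_z$ be the oscillation of $p$ on $Q_z$. Lemma 7 gives $\omega_z\le C\delta p^*(x)$ for every $x\in Q_z$. Therefore
$$\textstyle\sum_z\mu(Q_z)\,\omega_z\le C\delta\|p\|_1 .$$
Since $\hat P_1(Q_z)\asymp\mu(Q_z)$, this gives (b).

For a control with $X_i\in Q_z$, let $\bar W_i=\hat P_1(Q_z)/(n_0\hat P_0(Q_z))$. These weights give $Q_z$ the mass $\hat P_1(Q_z)$. For small $\delta$, the last display implies
$$|B(\bar W;p)|\le C\delta\|p\|_1,\qquad \textstyle\sum_i\bar W_i|p(X_i)|\ge c\|p\|_1 .$$
So the linear functional $B(\bar W;\cdot)$ on $\Pi_K$ is dominated by $C\delta\sum_i\bar W_i|p(X_i)|$. By the Hahn–Banach theorem, it equals $\sum_i\bar W_iu_ip(X_i)$ for some $|u_i|\le C\delta$.

Put $\tilde W_i=\bar W_i(1+u_i)$. These weights are nonnegative and balance $\Pi_K$, so they sum to one. By Cauchy–Schwarz on each cell,
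$$n_0\|\tilde W\|_2^2\le(1+C\delta)\sum_z\frac{P_1(Q_z)^2}{P_0(Q_z)}\le(1+C\delta)\int r^2dP_0 .$$
The bound on $\mathfrak B(\tilde W)$ follows from (A.7). $\square$

The next two lemmas show that exact balance fails at a degree larger by a constant factor.

LEMMA 9. *For all $M,\varepsilon>0$ there is $A$ such that, with probability at least $1-\varepsilon$, the set*
$$\mathcal V=\{x\in\mathcal X:\rho(x,X_i)\ge h_n/A\ \text{for all }i\in\mathcal T_0\}$$
*satisfies $n\mu(\mathcal V)\ge M$.*

PROOF. Let $h=h_n/2$. Choose an $h$-separated $\Lambda$ with $\sum_{z\in\Lambda}e^{-a_z}>1/2$, where $a_z=nv(z,h)$. By (A.4), there is a constant $A_0\ge2$ with $P_0(N(z,h/A_0))\le v(z,h)/4$ for all $z$. Let $L\ge 2M$ be a large constant. There are two cases.

Suppose first that all $a_z\ge L$. The sets $N(z,h/A_0)$ are disjoint, and each is free of controls with probability at least $e^{-a_z/2}$. These probabilities sum to at least $e^{L/2}/2$, and the events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability at least $1-2e^{-L/2}$. If $A\ge4A_0$, then $\mathcal V$ contains the corresponding set $N(z,h/(2A_0))$, and doubling gives $n\mu(\mathcal V)\ge cL$. We fix $L$ so that $2e^{-L/2}\le\varepsilon$ and $cL\ge M$.

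Suppose instead that some $a_z<L$. Double the radius until it first reaches a value $s$ with $nv(z,s)\ge L$. Every $x\in N(z,s)$ has $nv(x,h)\le nv(z,2s)\le4^\alpha L$. By (A.4), we can choose $A$ so large that $\mathbb P(x\notin\mathcal V)\le Cnv(x,h_n/A)\le\varepsilon/2$ for all such $x$. By Markov's inequality, $\mathcal V$ contains half the mass of $N(z,s)$ with probability at least $1-\varepsilon$. Then $n\mu(\mathcal V)\ge L/2\ge M$. $\square$

LEMMA 10. *For every $\varepsilon\in(0,1)$ there is $A$ such that, with $k=\lceil A/h_n\rceil$ and with probability at least $1-\varepsilon$,*
$$H_n\ge h_n/A,\qquad k_n^*<k,\qquad \mathfrak B(W)\ge k^{-k}\ \text{ for all probability weights }W .$$

PROOF. Let $M=\log(3/\varepsilon)$. Lemma 9 gives a constant $A_1$ whose set $\mathcal V$ satisfies $n_1P_1(\mathcal V)\ge M$ with probability at least $1-\varepsilon/3$. Condition on controls for which this holds. As $P_1$ has no atoms, we may shrink $\mathcal V$ so that $n_1P_1(\mathcal V)=M$. The probability that $\mathcal V$ contains no treated unit is at most $e^{-M}=\varepsilon/3$.

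Fix a degree $s\ge1$. For $j\in\mathcal T_1$, put $q_j=q_{X_j,s}$ and
$$Z_{j1}=\sum_{l\in\mathcal T_1}q_j(X_l),\qquad Z_{j2}=\sum_{l\in\mathcal T_1}q_j(X_l)^2\ \ge1 .$$
Condition on $X_j=x$, and let $u=1+nv(x,1/s)$. By (A.3), $\mathbb EZ_{j1}\le Cu$. By (A.1), $q_j\ge1/2$ on $N(x,c/s)$. So $Z_{j2}\ge(1+J)/4$, where $J$ is binomial with parameters $n_1-1$ and $\pi=P_1(N(x,c/s))$. Since $\mathbb E(1+J)^{-1}\le\min\{1,1/(n_1\pi)\}$, doubling gives $\mathbb EZ_{j2}^{-1}\le C/u$. Hence, for $t\ge1$ and uniformly in $x$ and $s$,
$$\mathbb P(Z_{j1}>t^2Z_{j2})\le\mathbb P(Z_{j1}>tu)+\mathbb P(Z_{j2}<u/t)\le C/t .$$
The probability that some treated unit in $\mathcal V$ has $Z_{j1}>t^2Z_{j2}$ is thus at most $CM/t$. Fix $t$ to make this at most $\varepsilon/3$.

Let $\varphi_*=\min_{\mathcal X}\varphi$ and $\eta=\varphi_*/(2t^2)$. Take $s=\lceil A_2/h_n\rceil$, with $A_2$ so large that (A.2) gives $q_{x,s}\le\eta$ outside $N(x,h_n/A_1)$. With probability at least $1-\varepsilon$, some treated unit $j$ has $X_j\in\mathcal V$ and $Z_{j1}\le t^2Z_{j2}$. In particular, $H_n\ge h_n/A_1$.

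The polynomial $p=q_j(q_j-\eta)\in\Pi_{2s}$ is nonpositive at every control and has $\|p\|_\infty\le C$. For both $\psi=1$ and $\psi=\varphi$, all probability weights satisfy
$$n_1B(W;\psi p)\ge\varphi_*Z_{j2}-\eta Z_{j1}\ge\varphi_*/2 .$$
Choose $A\ge A_1$ so that $k\ge2s$. The case $\psi=1$ gives $k_n^*<k$. The case $\psi=\varphi$, with (A.5) and (A.6), gives $\mathfrak B(W)\ge cn^{-1}(Ck)^{-k/2}\ge k^{-k}$. $\square$

The last lemma turns a lower bound on imbalance into an upper bound on the number of controls kept. It does not use Asn. 2.

LEMMA 11. *Suppose $P_0$ has a bounded density. There is a constant $C_0$ with the following property. For deterministic $D\ge1$ and $(4D)^4\le k\le n$, outside an event of probability at most $4/n_0$, the conditions*
$$\max_i|X_i|\le D,\qquad \lambda\le n^{-C_0k},\qquad \mathfrak B(W^\lambda)\ge k^{-k}$$
*imply $\|W^\lambda\|_0\le C_0(k\log n/\log k)^d$.*

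PROOF. Write $W=W^\lambda$ and $\beta=\mathfrak B(W)$, and let
$$g=\frac1{n_1}\sum_{j\in\mathcal T_1}\mathcal K(X_j,\cdot)-\sum_{i\in\mathcal T_0}W_i\mathcal K(X_i,\cdot).$$
Then $\|g\|=\beta$ and $B(W;g)=\beta^2$. First-order optimality says that $g(X_i)-\lambda W_i$ is constant on $I=\{i:W_i>0\}$. Fix $i_0\in I$ and put $G=(g-g(X_{i_0}))/\beta$. Then
$$|G(X_i)|\le\lambda k^k\quad(i\in I),\qquad |G(z)|\le2e^{D^2+|z|^2}\quad(z\in\mathbb C^d).$$
Also $B(W;G)=\beta$, so some sample point $x_0$ has $|G(x_0)|\ge k^{-k}/2$.

*Step 1: $G$ is rarely very small.* We use a classical minimum-modulus argument; see [19]. For a unit vector $\xi\in\mathbb R^d$, let $F(t)=G(x_0+t\xi)$. Since $D\le\sqrt k/16$ and $k\ge256$, we have $|F|\le e^{2k}$ on the complex disk $|t|\le\sqrt k$. Let $t_1,\dots,t_J$ be the zeros of $F$ in $|t|\le4D$, with multiplicity. As $\sqrt k/(4D)\ge k^{1/4}$, Jensen's formula gives
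$$\tfrac14J\log k\le\log(e^{2k}/|F(0)|)\le2k\log k,$$
so $J\le8k$.

Let $F_1(t)=F(t)/\prod_j(t-t_j)$. The maximum principle gives $|F_1|\le e^{2k}$ on $|t|\le\sqrt k$. Also $|F_1(0)|\ge|F(0)|(4D)^{-J}\ge k^{-3k}/2$. The function $\log(e^{2k}/|F_1|)$ is therefore nonnegative and harmonic on $|t|<4D$, and is at most $4k\log k$ at the origin. Harnack's inequality gives $|F_1|\ge k^{-12k}$ on $|t|\le2D$.

It follows that $|F(t)|\ge\eta:=n^{-(8d+36)k}$ for every $t\in[0,2D]$ at distance at least $n^{-d-3}$ from all $t_j$. The excluded set has length at most $16kn^{-d-3}$. Integrating in polar coordinates about $x_0$,
$$P_0\{x:|x|\le D,\ |G(x)|<\eta\}\le CD^{d-1}kn^{-d-3}\le n_0^{-2}.$$

*Step 2: passage to a polynomial.* Let $K=\lceil C_1k\log n/\log k\rceil$. For a large constant $C_1$, (A.7) gives $|G-G_K|\le e^kn^{-C_1k/4}\le\eta/4$ on $|x|\le D$. For large $C_0$, we also have $\lambda k^k\le\eta/4$. The set $\{|x|\le D:|G_K(x)|\le\eta/2\}$ then contains $X_i$ for all $i\in I$, and it has $P_0$-measure at most $n_0^{-2}$. It belongs to the deterministic class
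$$\mathcal S=\big\{\{|x|\le D:|p(x)|\le1\}:p\in\Pi_K\big\}.$$

*Step 3: counting controls.* Let $Q=\dim\Pi_K$. Let $\mathcal E$ be the event that some $S\in\mathcal S$ with $P_0(S)\le n_0^{-2}$ contains at least $7Q$ controls. It suffices to show $\mathbb P(\mathcal E)\le4/n_0$.

As in [20], extend the controls to an iid sample of size $n_0^2$. Given $\mathcal E$ and such a set $S$, the added points all avoid $S$ with probability at least $(1-n_0^{-2})^{n_0^2}\ge1/4$. In that case $\mathcal S$ cuts out a subset of the extended sample that has at least $7Q$ points, all among the first $n_0$.

The sets $\{p\le1\}$, $p\in\Pi_K$, have Vapnik–Chervonenkis dimension at most $Q$. By Sauer's lemma, $\mathcal S$ cuts out at most $(n_0^2+1)^{2Q}\le n_0^{6Q}$ subsets. Under a uniformly random ordering, a given subset of size at least $7Q$ falls among the first $n_0$ points with probability at most $n_0^{-7Q}$. By exchangeability, $\mathbb P(\mathcal E)\le4n_0^{-Q}$. $\square$

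PROOF OF THM. 2. Fix $\varepsilon$, and let constants depend on it. Take $k=\lceil A/h_n\rceil$ from Lemma 10, and a constant $D\ge1$ with $\mathcal X\subset\{|x|\le D\}$. By (A.5), $n^c\le k\le n$. By hypothesis, $\lambda_n\le n^{-C_0k}$ eventually. Lemmas 10 and 11 give $\|W\|_0\le Ck^d\le Cm_n$ with probability at least $1-\varepsilon-o(1)$.

Next work on the event of Lemma 8, with $\delta$ a fixed small constant. Eventually $\lambda_n\le K^{-K/2}$. Comparing objective values with $\tilde W$ gives $\mathfrak B^2(W)\le4K^{-K/2}+\lambda_n\le5K^{-K/2}$. Let $s=\lfloor K/4\rfloor$. By (A.6), every $p\in\Pi_s$ satisfies
$$|B(W;\varphi p)|\le3K^{-K/4}(CK)^{K/8}\|p\|_\infty\le K^{-d}\|p\|_\infty .\tag{A.8}$$
For a control $i$, apply this to $q=q_{X_i,s}\ge0$. By Lemma 8(b) and (A.3),
$$\varphi_*W_i\le\sum_{l\in\mathcal T_0}W_l\,(\varphi q)(X_l)\le\hat P_1q+CK^{-d}\le Cv(X_i,1/s)+CK^{-d}\le C/m_n .$$
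Since $\varepsilon$ is arbitrary, $\|W\|_0\lesssim_pm_n$ and $\|W\|_\infty^{-1}\gtrsim_pm_n$. Now use eq. (2.2). $\square$

PROOF OF THM. 3. Condition on $X_{1:n},T_{1:n}$. By Asn. 1 and Thm. 2, $V^2\asymp\|W\|_2^2+1/n_1\asymp_p1/m_n$. By the Berry–Esseen theorem, the Kolmogorov distance between $\Xi(W)/V$ and $\mathcal N(0,1)$ is at most
$$C\max\{\|W\|_\infty,1/n_1\}/V=O_p(m_n^{-1/2}).$$
This proves (a). It also shows that, for every $\delta>0$,
$$\sup_{b\in\mathbb R}\mathbb P\big(|b+\Xi(W)|\le\delta m_n^{-1/2}\mid X_{1:n},T_{1:n}\big)\le\delta m_n^{-1/2}/V+o_p(1).$$
Part (b) follows from eq. (2.1) with $b=B(W;f_0)$. For the augmented estimator, condition on $\hat f_0$ as well and take $b=B(W;f_0-\hat f_0)$.

For (c), let $s$ be as in (A.8). Jackson's theorem, applied to $f_0/\varphi$ on a cube containing $\mathcal X$, gives $p\in\Pi_s$ with $\|f_0-\varphi p\|_\infty\le Cs^{-d/2}$. In particular, $\|p\|_\infty\le C$. By (A.8), $B(W;f_0)=O_p(h_n^{d/2})=O_p(m_n^{-1/2})$. Combine this with (a) and (b). $\square$

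PROOF OF THM. 4. By translation invariance, assume $X\sim\mathcal N(0,\Sigma)$. Let $U(x)=x^T\Sigma^{-1}x$. Before conditioning on the treatments, the values $U_i=U(X_i)$ are iid $\chi^2_d$. After subtracting $2\log n+(d-2)\log\log n$, any fixed number of the largest of them converge jointly to the largest points of a Poisson process with intensity proportional to $e^{-u/2}du$ [21, Ch. 2].

Fix $\varepsilon$, and let constants depend on it. By this limit and Asn. 1, there are $M$ and $\gamma\in(0,1)$ such that two things hold with probability at least $1-\varepsilon$. First, the largest $M+1$ values lie in $[\log n,3\log n]$ and differ pairwise by at least $\gamma$. Second, one of the largest $M$ belongs to a treated unit.

Let $j$ be the treated unit with the largest $U_j$, let $s=\lceil A\log^2n\rceil$, and define
$$f(x)=\varphi(x)\,\big(U(x)/U_j\big)^s\prod_{i:\,U_i>U_j}\big(U(x)-U_i\big)^2\ \ge0 .$$
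Then $f(X_j)\ge n^{-C}$, with $C$ independent of $A$. At every control, $f$ is either zero or at most
$$\big(1-\gamma/(3\log n)\big)^s(3\log n)^{2M}\le n^{-A\gamma/3}(3\log n)^{2M}.$$
For large $A$, all probability weights therefore have $B(W;f)\ge n^{-C-1}/2$.

The polynomial $f/\varphi$ has degree at most $k=2s+4M$, and its coefficients have absolute sum at most $C^k$. The first inequality in (A.6) gives $\|f\|\le(Ck)^{k/2}$, and so $\mathfrak B(W)\ge k^{-k}$. The sample lies in a ball of radius $D=C\sqrt{\log n}$, and $k\ge(4D)^4$ for large $A$. Lemma 11 now gives $\|W^0\|_0\lesssim_p(\log n)^{3d}$.

For the lower bound, note that $\mathcal K$ and $r$ are bounded. A variance computation in $\mathcal F$ gives $\sup_{\|f\|\le1}|\hat P_1f-P_1f|=O_p(n^{-1/2})$. It gives the same order for the imbalance of the probability weights proportional to $r(X_i)$. Hence $\mathfrak B(W^0)=O_p(n^{-1/2})$.

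Let $b^2=(\log n)/(4d)$ and
$$f_z(x)=\prod_{l=1}^d\Big(\frac{\sin b(x_l-z_l)}{b(x_l-z_l)}\Big)^2 .$$
The Fourier transform of $f_z$ is supported in $[-2b,2b]^d$. Thus
$$\|f_z\|^2=c\int|\hat f_z(\omega)|^2e^{|\omega|^2/2}d\omega\le Ce^{2db^2}=C\sqrt n .$$
Since $f_z\ge0$ and $f_z(z)=1$,
$$\|W^0\|_\infty\le\sup_z\sum_iW_i^0f_z(X_i)\le\sup_zP_1f_z+O_p(n^{-1/4})\le Cb^{-d}+O_p(n^{-1/4}).$$
Eq. (2.2) gives the bound on $\mathrm{ESS}(W^0)$. The claims about mean squared error follow from eq. (2.1) and Asn. 1. $\square$

PROOF OF THM. 5. For fixed $\varepsilon$ and $\delta$, the weights of Lemma 8 satisfy $\mathfrak B^2(\tilde W)\le e^{-c\ell_n}=o(\lambda_n/n)$ by (A.5), where $c$ depends on $\varepsilon$ and $\delta$. Compare the objective values of $W$ and $\tilde W$, and let $\varepsilon$ and $\delta$ tend to zero. This gives
$$n_0\mathfrak B^2(W)/\lambda_n+n_0\|W\|_2^2\le\textstyle\int r^2dP_0+o_p(1).\tag{A.9}$$
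In particular $\mathfrak B(W)=o_p(1)$, so $\sum_iW_if(X_i)\to\int rf\,dP_0$ in probability for each $f\in\mathcal F$. Therefore
$$\frac1{n_0}\sum_{i\in\mathcal T_0}\big(n_0W_i-f(X_i)\big)^2=n_0\|W\|_2^2-2\sum_iW_if(X_i)+\hat P_0f^2\le\int(r-f)^2dP_0+o_p(1).$$
The space $\mathcal F$ contains $\varphi p$ for every polynomial $p$, so it is dense in $L_2(P_0)$. The triangle inequality and the law of large numbers give the first claim.

That claim implies $n_0\|W\|_2^2\to\int r^2dP_0$ in probability. Substituting in (A.9) gives $\mathfrak B^2(W)=o_p(\lambda_n/n)$. Under the stated condition on $f_0$, we obtain $B(W;f_0)=o_p(n^{-1/2})$. Finally, $\sum_{i\in\mathcal T_0}(W_i-r(X_i)/n_0)\epsilon_i$ has conditional mean zero and conditional variance $o_p(1/n)$. The expansion follows from eq. (2.1). $\square$

PROOF OF THM. 6. Lemma 8 gives $H_n\lesssim_ph_n$ and $k_n^*\gtrsim_p1/h_n$. Lemma 10 gives the reverse bounds. The last claim follows from Thm. 2 and $\dim\Pi_k\asymp k^d$. $\square$
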